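\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{\textbf{A Short Proof of the Pointwise Guarantee for Stochastic Simulation-Gap Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{empty}

\begin{abstract}
A \emph{stochastic simulation-gap function} bounds the difference between a nominal model and the one-step mean of a stochastic simulator. Sangeerth, Lavaei, and Jagtap construct one from a scenario program. Their main theorem bounds the probability that it fails at each fixed state and input, assuming bounded variance and Lipschitz continuity of the model, the empirical mean, and the fitted function. This paper proves that theorem, under the same assumptions, with one Lipschitz estimate and one use of Chebyshev's inequality. No auxiliary lemma or union bound is needed, and one of the two failure terms disappears. An example shows that the resulting constant is optimal, and that the original confidence does not hold for all states and inputs simultaneously. When the Lipschitz constant of the empirical mean is non-random, we obtain a simultaneous guarantee by multiplying the failure bound by the number of sampled state-input pairs.
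\end{abstract}

\section{Introduction}
A controller is usually designed on a simple model and then run on a more complicated system. Its guarantees survive this transfer if the model error has a known bound that the design takes into account. Simulators supply the data from which such a bound can be computed.

In \cite{akella}, the error is bounded by one number, with a probabilistic guarantee. In \cite{det}, it is bounded by a function of the state and input for a deterministic simulator: a scenario program enforces the bound on a finite cover of the state set, and Lipschitz continuity extends it to all states. A neural version appears in \cite{neural}. For stochastic systems, \cite{salamati,lavaei} replace the expectation in a scenario program by an empirical mean, tighten the constraint by a margin, and apply Chebyshev's inequality. Finite nets and union bounds are also standard tools for sampled expectation constraints \cite{wang}.

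In \cite{source}, these ideas are combined to bound the gap between a model and the mean of a stochastic simulator. The proof of the main result, \cite[Theorem~4.3]{source}, is the only earlier one we know. It passes from the empirical mean to the true mean at a sampled state. It then passes back to the empirical mean to control the increment from that state to the state of interest. Each passage requires its own concentration lemma, and a union bound joins the two.

{\bf Key Contribution.} We observe that the true mean at the sampled state is never needed. The \emph{empirical} constraint can be moved to the state of interest by Lipschitz continuity alone, after which one application of Chebyshev's inequality finishes the proof. Under the variance and Lipschitz assumptions of \cite{source}, this gives the same pointwise theorem, for the same gap function, with a smaller failure probability (Theorem~\ref{thm:main}). The Lipschitz step is that of \cite[Theorem~4.1]{det}, and the use of a margin with Chebyshev's inequality is that of \cite{salamati}. Our contribution is the order in which they are applied. The remaining results, which the proof does not use, describe what holds for all states and inputs simultaneously.

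\section{System Description}
\textbf{Notations.} We write $\lVert\cdot\rVert$ for the Euclidean norm and $I=\{1,\ldots,n\}$. A subscript $i\in I$ on a vector-valued map selects its $i$-th component. The only external result we use is Chebyshev's inequality: if $Z$ has finite variance and $t>0$, then $\mathbb{P}(|Z-\mathbb{E}Z|>t)\leq Var(Z)/t^2$.

We work in the setting of \cite{source}. Let $X\subset\mathbb{R}^n$ be a compact state set and $U$ an input set with $M<\infty$ elements. The nominal model and the simulator are
\begin{equation*}
\Sigma\!: x^+=f(x,u),\qquad \hat\Sigma\!: x^+=\hat f(x,u,w).
\end{equation*}
Here $f:X\times U\to X$ is known. The measurable map $\hat f:X\times U\times V_w\to X$ and the law of the noise $w\in V_w$ are unknown. The one-step mean of the simulator is
\begin{equation*}
\mu(x,u):=\mathbb{E}_w\hat f(x,u,w).
\end{equation*}

\begin{tcolorbox}[width=\linewidth,colback=white,colframe=black]
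\begin{problem}
From finitely many runs of $\hat\Sigma$, construct functions $\gamma_i$, $i\in I$, such that, for each $x\in X$ and $u\in U$,
\begin{equation}\label{eq:goal}
|\mu_i(x,u)-f_i(x,u)|\leq\gamma_i(x,u)
\end{equation}
holds with a quantified probability over the data.
\end{problem}
\end{tcolorbox}

\section{Data-driven Framework}
We recall the construction of \cite{source}. Fix $x_1,\ldots,x_N\in X$ such that every state lies within distance $\epsilon$ of some $x_r$. For each pair $(r,u)$, draw a batch of $\hat N_1$ independent copies $w^{r,u}_1,\ldots,w^{r,u}_{\hat N_1}$ of $w$. Different batches need not be independent of each other. Each batch defines an empirical mean on all of $X$:
\begin{equation*}
\bar f_i^{\,r}(x,u):=\frac{1}{\hat N_1}\sum_{k=1}^{\hat N_1}\hat f_i(x,u,w^{r,u}_k).
\end{equation*}
The simulator is run only at $x=x_r$; the other values serve only in the analysis.

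Given a vector of basis functions $p_i:X\times U\to\mathbb{R}^{z_i}$ and a margin $\delta_{1,i}>0$, the scenario convex program SCP-$\hat N_1$ is
\begin{align}
\min_{q_i,\eta_i}\ \ &\eta_i\notag\\
\text{s.t.}\ \ &q_i^\top p_i(x_r,u)\leq\eta_i,\notag\\
&|\bar f_i^{\,r}(x_r,u)-f_i(x_r,u)|-q_i^\top p_i(x_r,u)\leq-\delta_{1,i},\label{eq:scp}\\
&\forall r\in\{1,\ldots,N\},\ \forall u\in U.\notag
\end{align}
From now on, $q_i\in\mathbb{R}^{z_i}$ is any measurable function of the data that satisfies \eqref{eq:scp}, for instance an optimal solution. The first hypothesis is \cite[Assumption~3.1]{source}.

\begin{assumption}\label{as:var}
For each $i\in I$, a constant $\hat M^{(i)}$ satisfies $Var(\hat f_i(x,u,w))\leq\hat M^{(i)}$ for all $x\in X$ and $u\in U$.
\end{assumption}

\section{Formal Quantification of Stochastic Simulation-Gap Function}
The second hypothesis is \cite[Assumption~4.1]{source}.

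\begin{assumption}\label{as:lip}
Almost surely, for all $i$, $r$, and $u$, the functions $\bar f_i^{\,r}(\cdot,u)$, $f_i(\cdot,u)$, and $q_i^\top p_i(\cdot,u)$ are Lipschitz on $X$ with constants $\hat{\mathcal L}^{(i)}_{\hat f}$, $\mathcal L^{(i)}_f$, and $\mathcal L^{(i)}_2$, respectively.
\end{assumption}

These constants may depend on the data unless we say otherwise. Let $\mathcal L_x^{(i)}$ be their sum. For a fixed $\delta_{2,i}\geq0$, the gap function of \cite{source} is
\begin{equation*}
\gamma_i(x,u):=\mathcal L_x^{(i)}\epsilon+q_i^\top p_i(x,u)+\delta_{2,i}.
\end{equation*}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:var} and~\ref{as:lip} hold, and set
\begin{equation*}
\alpha_i:=\frac{\hat M^{(i)}}{(\delta_{1,i}+\delta_{2,i})^2\hat N_1}.
\end{equation*}
Then, for every $i\in I$, $x\in X$, and $u\in U$,
\begin{equation}\label{eq:main}
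\mathbb{P}\bigl(|\mu_i(x,u)-f_i(x,u)|\leq\gamma_i(x,u)\bigr)\geq1-\alpha_i.
\end{equation}
In particular, if $\delta_{2,i}>0$, this probability is at least $1-\beta_{1,i}-\beta_{2,i}$ whenever
\begin{equation}\label{eq:betas}
\beta_{1,i}\geq\frac{\hat M^{(i)}}{\delta_{1,i}^2\hat N_1},\qquad
\beta_{2,i}\geq\frac{2\hat M^{(i)}}{\delta_{2,i}^2\hat N_1}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $i$, $x$, and $u$, choose $r$ with $\lVert x-x_r\rVert\leq\epsilon$ independently of the data, and omit $i$ and $u$ from the notation. By Assumption~\ref{as:lip}, the function $|\bar f^{\,r}-f|-q^\top p$ is $\mathcal L_x$-Lipschitz. By \eqref{eq:scp}, it is at most $-\delta_1$ at $x_r$, so it is at most $\mathcal L_x\epsilon-\delta_1$ at $x$. That is, almost surely,
\begin{equation*}
|\bar f^{\,r}(x)-f(x)|\leq\gamma(x)-(\delta_1+\delta_2).
\end{equation*}
By the triangle inequality, $|\mu(x)-f(x)|>\gamma(x)$ then forces $|\bar f^{\,r}(x)-\mu(x)|>\delta_1+\delta_2$. Since $\bar f^{\,r}(x)$ has mean $\mu(x)$ and variance at most $\hat M/\hat N_1$, Chebyshev's inequality bounds the probability of the latter event by $\alpha$. The last claim follows from $\alpha\leq\beta_1$.
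\end{proof}

\begin{remark}
The last claim of Theorem~\ref{thm:main} is \cite[Theorem~4.3]{source}, whose additional quantifier over $w\in V_w$ has no effect because $w$ is integrated out. The dependence of $q_i$ on the data causes no difficulty, since the event to which Chebyshev's inequality is applied does not involve $q_i$. The proof shows that $\beta_{2,i}$ is unnecessary, and that $\delta_{2,i}=0$ already gives confidence $1-\beta_{1,i}$. If $\delta_{1,i}=\delta_{2,i}$ and equality holds in \eqref{eq:betas}, then $\alpha_i=(\beta_{1,i}+\beta_{2,i})/12$.
\end{remark}

\begin{remark}
The proof also avoids the bound $2\hat M^{(i)}$ on the variance of $\hat f_i(x,u,w)-\hat f_i(x_r,u,w)$ in \cite[Lemma~3.3]{source}. That bound is justified there by independence, although the two terms share the same $w$. In general, Assumption~\ref{as:var} gives only $4\hat M^{(i)}$.
\end{remark}

The statement for the whole state vector, \cite[Theorem~4.4]{source}, follows with the same improvement.

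\begin{theorem}
Under Assumptions~\ref{as:var} and~\ref{as:lip}, for every $x\in X$ and $u\in U$, the componentwise inclusion
\begin{equation}\label{eq:incl}
\mu(x,u)\in f(x,u)+[-\gamma(x,u),\gamma(x,u)]
\end{equation}
holds with probability at least $1-\sum_{i=1}^n\alpha_i$.
\end{theorem}
\begin{proof}
Add the $n$ failure probabilities in \eqref{eq:main}.
\end{proof}

\subsection{Controller Synthesis}
In Theorem~\ref{thm:main}, as in \cite[Theorem~4.3]{source}, the pair $(x,u)$ is fixed outside the probability. A controller designed from $\gamma$ selects pairs that depend on the data, so synthesis calls for a bound that is valid at all pairs at once. The usual net argument provides one.

\begin{theorem}\label{thm:sim}
Let Assumptions~\ref{as:var} and~\ref{as:lip} hold with $\hat{\mathcal L}^{(i)}_{\hat f}$ non-random. Let $\mathcal S_i$ be the event that, for all $r$ and $u$,
\begin{equation}\label{eq:S}
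|\mu_i(x_r,u)-f_i(x_r,u)|-q_i^\top p_i(x_r,u)\leq\delta_{2,i}.
\end{equation}
Almost surely on $\mathcal S_i$, inequality \eqref{eq:goal} holds for all $(x,u)\in X\times U$. Moreover, $\mathbb{P}(\mathcal S_i)\geq1-NM\alpha_i$.
\end{theorem}
\begin{proof}
Omit $i$ and $u$. For $x,y\in X$,
\begin{equation*}
|\mu(x)-\mu(y)|\leq\mathbb{E}|\bar f^{\,r}(x)-\bar f^{\,r}(y)|\leq\hat{\mathcal L}_{\hat f}\lVert x-y\rVert.
\end{equation*}
Hence $|\mu-f|-q^\top p$ is $\mathcal L_x$-Lipschitz. On $\mathcal S$ it is at most $\delta_2$ at every $x_r$, and so at most $\delta_2+\mathcal L_x\epsilon$ on $X$, which is \eqref{eq:goal}. Next, by \eqref{eq:scp}, a failure of \eqref{eq:S} forces $|\bar f^{\,r}(x_r)-\mu(x_r)|>\delta_1+\delta_2$. By Chebyshev's inequality, this has probability at most $\alpha$ for each of the $NM$ pairs $(r,u)$.
\end{proof}

If these hypotheses hold for every $i$, then \eqref{eq:incl} holds on all of $X\times U$ with probability at least $1-NM\sum_i\alpha_i$. On that event, every trajectory of $x^+=\mu(x,u)$ is a trajectory of $x^+\in f(x,u)+[-\gamma(x,u),\gamma(x,u)]$, to which robust synthesis applies.

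\begin{remark}\label{rem:lemma}
According to \cite[Lemma~3.2]{source}, with probability at least $1-\beta_{1,i}$ the left side of \eqref{eq:S} is non-positive for all $(r,u)$ at once. If this is taken as an extra \emph{hypothesis}, then $\mathbb{P}(\mathcal S_i)\geq1-\beta_{1,i}$, and Theorem~\ref{thm:sim} gives the simultaneous bound with that confidence. However, it does not follow from Assumptions~\ref{as:var} and~\ref{as:lip} and \eqref{eq:betas}, as the next section shows.
\end{remark}

\section{Case Study}
We give an example in which the failure probabilities can be computed exactly. Take $n=1$ and omit $i$. Let $X=[0,1]$, $N=1$, $x_1=\epsilon=1/2$, and $U=\{0,1,\ldots,z\}$. Fix $\hat N_1$ and $0<\rho<1/(2\hat N_1)$. The noise has independent components $w^{(1)},\ldots,w^{(z)}$, each equal to $0$ with probability $\rho$ and to $1$ otherwise, and the batches are independent. For $l=1,\ldots,z$, set
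\begin{equation*}
f\equiv0,\qquad \hat f(x,0,w)=0,\qquad \hat f(x,l,w)=w^{(l)}.
\end{equation*}
The $l$-th basis function equals $1$ if $u\in\{0,l\}$ and $0$ otherwise; on $U$ it agrees with a polynomial. Nothing depends on $x$, so both assumptions hold with $\mathcal L_x=0$ and $\hat M=\rho$. Choose $\delta_1=\delta_2=1/(2\hat N_1)-\rho$ and equality in \eqref{eq:betas}. Then
\begin{equation*}
\alpha=\frac{\hat N_1\rho}{(1-2\hat N_1\rho)^2},\qquad \beta_1+\beta_2=12\alpha.
\end{equation*}

Let $a_l$ be the empirical mean at input $l$. The program requires $q^{(l)}\geq a_l+\delta_1$ for every $l$, and input $0$ imposes $\eta\geq\sum_l q^{(l)}$. Its unique optimizer is therefore $q^{(l)}=a_l+\delta_1$, $\eta=\sum_l q^{(l)}$, which gives
\begin{equation*}
\gamma(x,l)=a_l+1/\hat N_1-2\rho.
\end{equation*}
The true gap at input $l$ is $1-\rho$. If all $\hat N_1$ outputs at this input equal $1$, then $\gamma(x,l)>1$. Otherwise $a_l\leq1-1/\hat N_1$, and $\gamma(x,l)\leq1-2\rho$. Thus \eqref{eq:goal} holds at $(x,l)$ exactly when all these outputs equal $1$. At input $0$ it always holds.

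\textbf{A. Pointwise Guarantee.} The failure probability at $(x,l)$ is $1-(1-\rho)^{\hat N_1}$, and its ratio to $\alpha$ tends to $1$ as $\rho\to0$. Hence, for any $\hat N_1$, Theorem~\ref{thm:main} becomes false if $\alpha_i$ is replaced by $c\alpha_i$ with a constant $c<1$.

\textbf{B. Simultaneous Guarantee.} Inequality \eqref{eq:goal} holds at all pairs with probability $(1-\rho)^{z\hat N_1}$. This tends to $0$ as $z\to\infty$, while $\beta_1$ and $\beta_2$ stay fixed. For $\hat N_1=z=1000$ and $\rho=10^{-6}$, it is below $0.37$, although $1-\beta_1-\beta_2>0.98$. So the quantifiers over $x$ and $u$ in \cite[Theorem~4.3]{source} cannot be moved inside the probability under the two assumptions alone. By Theorem~\ref{thm:sim}, the extra hypothesis in Remark~\ref{rem:lemma} also fails for these values. Finally, for fixed $z$ and $\rho\to0$, the simultaneous failure probability is asymptotic to $(M-1)\alpha$, so the linear dependence on $M$ in Theorem~\ref{thm:sim} is necessary.

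\section{Conclusion and Future Work}
Under bounded variance and Lipschitz continuity, the pointwise guarantee of \cite{source} follows by moving the empirical constraint to the state of interest and applying Chebyshev's inequality there. The resulting constant is optimal under these assumptions. All statements here concern the one-step mean of the simulator and require valid variance and Lipschitz bounds. Accounting for errors in estimating those bounds, and obtaining guarantees for individual trajectories, are left for future work.

\end{document}
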